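# Does Data Balancing Erase a Dependence or Only Hide It?

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint data balancing makes an outcome independent of an auxiliary factor, such as a sensitive attribute. We ask whether the original dependence can still be reconstructed from the balanced distribution and the causal graph. For discrete variables with arbitrary hidden confounding, we prove a dichotomy, decided by a polynomial-time graphical criterion. In one case, balancing deletes an edge in a graph with the same equality constraints, and those constraints say nothing about what was removed. In the other, balancing almost always violates a constraint of the graph. For a binary outcome and factor, the violation then determines the entire original distribution up to finitely many candidates. The same criterion decides when the sample odds ratio is an efficient estimator.

## 1 Introduction

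Training data are often reweighted so that an outcome $Y$ becomes independent of an auxiliary factor $Z$ [12]. Schrouff et al. [16] showed that this can have side effects: the balanced distribution need not follow the causal graph with the undesired path removed. In their causal prediction task, a covariate that was independent of $Z$ becomes dependent on it.

Such side effects are produced by the weights, and the weights encode the dependence being removed. They could therefore reveal it. This matters to a curator who releases balanced data to withhold group base rates, and to an analyst who needs those rates.

**Definition 1.1 (Balancing and its fibres).** The balanced version of a positive distribution $P$ of covariates $X$, outcome $Y$ and factor $Z$ is $Q(x,y,z)=P(x\mid y,z)P(y)P(z)$ [16]. The *fibre* $\mathcal F(P)$ is the set of positive distributions with the same balanced version:
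$$\mathcal F(P)=\{P(x\mid y,z)\,\pi(y,z):\ \pi>0\text{ has margins }P(y)\text{ and }P(z)\}.$$

Without further knowledge, any point of the fibre could have been the training distribution. We study how many points the causal graph leaves.

Our contributions are the following: (1) we show that similar graphs can leave a continuum of candidates, one, or two; (2) we give a necessary and sufficient graphical condition for erasure, allowing hidden variables; (3) we prove that this condition also characterizes when balancing respects the graph and when the sample odds ratio is efficient; and (4) we invert balancing explicitly in the causal task of [16].

## 2 Preliminaries

Let $V$ be the set of observed variables, including $Y$ and $Z$. Each $v\in V$ has a finite number $n_v\ge2$ of states. The data come from a causal Bayesian network that may also have hidden variables, with unrestricted state spaces. We write $\mathcal M$ for the set of positive distributions on $V$ that it can generate.

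### 2.1 Causal graphs with hidden variables

We work with the latent projection $G$ of the network [14]. It has an edge $a\to b$ when a directed path leads from $a$ to $b$ with only hidden interior vertices. It has an edge $a\leftrightarrow b$ when one hidden variable reaches both by such paths; then $a$ and $b$ are *siblings*. A pair may carry both kinds of edge. The *canonical network* of $G$ has one hidden variable for each bidirected edge.

A nonempty set $I\subseteq V$ is *connected* if it is connected by the bidirected edges inside it. We write $\mathrm{pa}(I)$ for the set of all parents of its vertices, which may meet $I$. The *head* of $I$ is $H(I)=I\setminus\mathrm{pa}(I)$.

**Definition 2.1 (Parametrizing sets).** A connected set $I$ *supports* $A\subseteq V$ if
$$H(I)\subseteq A\subseteq I\cup\mathrm{pa}(I).$$
We write $\mathcal A=\mathcal A(G)$ for the family of sets that have a support.

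By [7, Lemma 3.7], these are the parametrizing sets of Evans. Without hidden variables, they consist of a vertex and some of its parents.

### 2.2 Equality constraints of a graph

Let $\mathcal N(G)$ be the set of positive distributions in the nested Markov model of $G$ [14]. Its constraints are independences in kernels obtained from $P$ by repeated marginalization and division by conditionals. They include the ordinary conditional independences and the Verma constraints. We use the following published facts.

- **(F1)** $\mathcal M\subseteq\mathcal N(G)$, and $\mathcal N(G)$ is cut out of the open simplex by polynomial equations [7, 14].
- **(F2)** $\mathcal N(G)$ is a smooth manifold of dimension $\sum_{A\in\mathcal A}\prod_{v\in A}(n_v-1)$. It is the diffeomorphic image of an open set under a polynomial map [10].
- **(F3)** $\mathcal M$ and $\mathcal N(G)$ have the same Zariski closure [7], and $\mathcal M$ is semialgebraic [15].

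"Almost every" refers to Lebesgue measure in the chart of (F2). It follows that the Zariski closure is irreducible, and that a polynomial vanishes either on all of $\mathcal N(G)$ or on a null subset. Moreover, $\mathcal M$ has positive measure, and almost every point of $\mathcal M$ is interior to it in $\mathcal N(G)$.

## 3 Can the removed dependence be read from balanced data?

Let $Y$ and $Z$ be binary, so that each fibre is a line segment. Rows (a)–(d) of Table 1 are the four tasks of [16], with the components of $X$ treated as observed.

| | Graph | Candidates for almost every $P$ |
|---|---|---|
| (a) | $X_1\leftarrow Y\leftrightarrow Z\to X_2$ | a continuum |
| (b) | $X_1\to Y\leftrightarrow Z\to X_2$ | one |
| (c) | (a) with $Y\leftrightarrow X_3\leftrightarrow Z$ | a continuum |
| (d) | (a) with $Y\to X_2$ | a continuum |
| (e) | $Y\to Z\to X_1\to X_2$, $\ Y\to X_1$, $\ Z\leftrightarrow X_2$ | one |
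| (f) | $X_1\to Y\leftarrow X_2$, $\ Y\to Z$ | a continuum |
| (g) | (f) with $X_1\to Z\leftarrow X_2$ | at most two |

*Table 1: Training distributions compatible with the graph and the balanced distribution.*

**Recovery without a conditional independence.** Graph (e) implies no conditional independence. It does imply that
$$\sum_zP(z\mid y)\,P(x_2\mid y,z,x_1)$$
is constant in $y$. Balancing preserves the second factor. This gives a linear equation along the fibre, which generically has one solution.

**A collider that reveals nothing.** In (f), moving along the fibre only changes the mechanism $P(z\mid y)$. Every point of the fibre is a candidate, although the weights depend on the collider $Y$.

**Two opposite biases.** The only constraint of (g) is $X_1\perp X_2$. Code all variables by $\pm1$ and take
$$\pi(y,z)=\tfrac14(1+tyz),\qquad P(x_1,x_2\mid y,z)=\tfrac14\Big(1+\tfrac14(x_1+x_2)yz+\tfrac1{64}x_1x_2\Big).$$
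Then $\mathrm{Cov}(X_1,X_2)=\frac1{64}-\frac{t^2}{16}$, so the candidates are $t=\pm\frac12$. Both roots are simple, so two candidates persist on an open subset of $\mathcal M$.

A general criterion must therefore see Verma constraints and account for the preserved margins. It cannot promise uniqueness.

## 4 Conditions for data balancing to erase the dependence

A *trek* is a path between $Y$ and $Z$ with no collider. We assume that one exists, since otherwise $Y\perp Z$ and balancing does nothing. We call $Y$ and $Z$ the *ends*.

**Definition 4.1 (Obstructions).**

- An end is *active* if some trek has an arrowhead at it.
- A vertex is *exposed* if it has a directed path, possibly of length zero, that leads to an active end and avoids the other end.
- An exposed vertex $u$ is an *obstruction* if there are distinct $a,b\ne u$ with $\{a,u,b\}\in\mathcal A$ and $\{a,b\}\notin\mathcal A$.

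Without hidden variables, an obstruction is an exposed unshielded collider. In Table 1, $Y$ is an obstruction in (b) and (g), and $Z$ is one in (e). In (f), $Y$ is not exposed.

**Theorem 4.2.** *For any finite state spaces, the following are equivalent.*

1. *$\{Y,Z\}\in\mathcal A$ and $G$ has no obstruction.*
2. *There is a graph $G^*$ with $\mathcal N(G^*)=\mathcal N(G)$ in which one end has no siblings and has the other end as its only parent.*
3. *$\mathcal F(P)\subseteq\mathcal N(G)$ for every $P\in\mathcal N(G)$.*
4. *The balanced version of every $P\in\mathcal N(G)$ lies in $\mathcal N(G)$.*

*Condition 1 can be checked in time polynomial in $|V|$.*

We say that $G$ is *erasing* when these conditions hold. The implications $1\Rightarrow2\Rightarrow3\Rightarrow4$ are proved in Appendix A, and $4\Rightarrow1$ in Appendix B. All remaining proofs are in Appendix C.

**Corollary 4.3 (Erased or recoverable).** *For almost every $P\in\mathcal M$, the set of candidates $\mathcal F(P)\cap\mathcal M$ behaves as follows.*

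- *If $G$ is erasing, it contains a neighbourhood of $P$ in $\mathcal F(P)$. Without hidden variables, it is all of $\mathcal F(P)$.*
- *Otherwise, it lies in a proper algebraic subset of $\mathcal F(P)$. If $Y$ and $Z$ are binary, it is finite. If there are also no hidden variables, it has at most two points.*

## 5 Impact on the causal graph and on estimation

Proposition 5.1 of [16] shows by examples that balancing need not act as the removal of a path. At the level of equality constraints, Theorem 4.2 settles this for every graph.

**Corollary 5.1.** *If $G$ is erasing, then for every $P\in\mathcal M$, the balanced version $Q$ lies in the nested Markov model of $G^*$ with its edge between $Y$ and $Z$ deleted. Otherwise, for almost every $P\in\mathcal M$, neither the original network nor any network obtained from it by deleting edges can generate $Q$.*

For binary ends, balancing is thus reversible up to finitely many choices exactly when it breaks an equality constraint of the graph. The criterion also answers a question about data that have not been balanced.

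**Corollary 5.2.** *Let $Y$ and $Z$ be binary. If $G$ is erasing, their sample log odds ratio is asymptotically efficient in the model $\mathcal N(G)$ at every $P$. Otherwise it is inefficient at almost every $P$.*

In other words, the covariates improve on the $2\times2$ table exactly when they retain information about it after balancing.

## 6 Case study: undoing balancing in the causal task

Consider graph (b). The covariate $X_2$ plays no role, so we write $X=X_1$ and study $X\to Y\leftrightarrow Z$.

**Proposition 6.1.** *For almost every $P$, the candidates form a convex set of dimension $(n_Z-1)\max(n_Y-n_X,0)$.*

*Suppose that $Y,Z\in\{0,1\}$. For any statistic $g(X)$, put $\rho=Q(Z=1)$ and $\Delta_z=\mathbb E_Q[g\mid Y=1,Z=z]-\mathbb E_Q[g\mid Y=0,Z=z]$. Whenever the denominator is nonzero,*
$$P(Y=1\mid Z=1)-P(Y=1\mid Z=0)=\frac{\mathbb E_Q[g\mid Z=0]-\mathbb E_Q[g\mid Z=1]}{(1-\rho)\Delta_1+\rho\Delta_0}.$$

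The numerator is the induced dependence between $X$ and $Z$ that hinders regularization in [16]. Up to a factor computable from $Q$, it equals the gap in base rates that balancing removed.

For example, let $X$ and $Z$ be fair coins and let $P(Y=1\mid x,z)=0.1+0.4x+0.4z$. With $g(X)=X$, the numerator is $4/21$ and $\Delta_0=\Delta_1=10/21$. The formula returns the true gap, $0.4$.

## 7 Related works

**Recovery from selection.** Balancing is a form of selection on $(Y,Z)$. Bareinboim and Pearl [2] and Bareinboim, Tian and Pearl [3] give graphical conditions for recovery at every distribution in a model, whereas we allow a null set of exceptions.

The closest work is by Evans and Didelez [9], who introduced the idea that equality constraints can generically identify a distribution from a selected sample. Proposition 6.1 applies their idea with both margins known. Armen and Evans [1] give reductions for selected networks without hidden variables, and Carey et al. [5] give rules for equivalence of causal structures under confounding and selection. To our knowledge, no earlier work gives a complete graphical criterion for reversing balancing.

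**Nested Markov models.** Lemma B.1 adapts the perturbations that Evans [7] used to prove (F3). Lemma A.1 is a variant of the maximal arid projection [18]; see also [8]. Hu and Evans [11] showed that parametrizing sets of size at most three decide Markov equivalence of maximal ancestral graphs, which is a precedent for our use of triples. Lemma A.3 uses arc reversal [17].

**Efficiency.** Bhattacharya et al. [4] decide when a nested Markov model is saturated. Nabi et al. [13] and Wei [20] describe tangent spaces of these models. Corollary 5.2 decides from the graph whether one particular influence function lies in the tangent space.

## 8 Discussion

Independence of $Y$ and $Z$ in a released dataset does not mean that their original dependence is concealed. The graph decides this, and the side effects reported in [16] are what makes reconstruction possible.

**Limitations.** Our criterion concerns equality constraints. In an erasing graph with hidden variables, inequality constraints may still bound the removed dependence. For ends with more than two states, we prove a drop in dimension but compute its size only in Section 6. The results are about populations, and inversion may be unstable near the exceptional set. We also assume that the vertices of $G$ are observed and that the original margins of $Y$ and $Z$ are available.

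**Future work.** We do not know whether hidden variables can generically leave more than two candidates in the finite case. The sample complexity of reconstruction is also open.

## References

1. A. Armen and R. Evans. Towards characterising Bayesian network models under selection. arXiv:1811.05530, 2018.
2. E. Bareinboim and J. Pearl. Controlling selection bias in causal inference. *AISTATS*, 2012.
3. E. Bareinboim, J. Tian and J. Pearl. Recovering from selection bias in causal and statistical inference. *AAAI*, 2014.
4. R. Bhattacharya, R. Nabi and I. Shpitser. Semiparametric inference for causal effects in graphical models with hidden variables. *JMLR*, 2022.
5. R. Carey, M. Ansanelli, E. Wolfe and R. Evans. Distinguishability of causal structures under latent confounding and selection. arXiv:2509.20433, 2025.
6. R. Cowell, A. P. Dawid, S. Lauritzen and D. Spiegelhalter. *Probabilistic Networks and Expert Systems*. Springer, 1999.
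7. R. Evans. Margins of discrete Bayesian networks. *Annals of Statistics*, 2018. Numbering follows arXiv:1501.02103.
8. R. Evans. Dependency in DAG models with hidden variables. *UAI*, 2021.
9. R. Evans and V. Didelez. Recovering from selection bias using marginal structure in discrete models. *UAI Workshop on Advances in Causal Inference*, 2015.
10. R. Evans and T. Richardson. Smooth, identifiable supermodels of discrete DAG models with latent variables. *Bernoulli*, 2019.
11. Z. Hu and R. Evans. Faster algorithms for Markov equivalence. *UAI*, 2020.
12. F. Kamiran and T. Calders. Data preprocessing techniques for classification without discrimination. *Knowledge and Information Systems*, 2012.
13. R. Nabi, A. Guo and L. Liu. Toward a semiparametric efficiency theory under equality constraints in nested Markov models. arXiv:2608.24602, 2026.
14. T. Richardson, R. Evans, J. Robins and I. Shpitser. Nested Markov properties for acyclic directed mixed graphs. *Annals of Statistics*, 2023.
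15. D. Rosset, N. Gisin and E. Wolfe. Universal bound on the cardinality of local hidden variables in networks. *Quantum Information and Computation*, 2018.
16. J. Schrouff, A. Bellot, A. Rannen-Triki, A. Malek, I. Albuquerque, A. Gretton, A. D'Amour and S. Chiappa. Mind the graph when balancing data for fairness or robustness. *NeurIPS*, 2024.
17. R. Shachter. Evaluating influence diagrams. *Operations Research*, 1986.
18. I. Shpitser, R. Evans and T. Richardson. Acyclic linear SEMs obey the nested Markov property. *UAI*, 2018.
19. A. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.
20. H. Wei. Recursive-head geometry and order-free efficient inference in finite-state nested Markov models. arXiv:2609.17939, 2026.

## Appendix A. Graphs without obstructions are erasing

We omit braces around single vertices in set operations.

### A.1 Changes to the graph that preserve the model

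We use one principle repeatedly. Suppose that the positive distributions of the canonical network of $G$ lie in $\mathcal N(G')$, and that $\mathcal A(G')\subseteq\mathcal A(G)$. By (F1) and (F3), $\mathcal N(G)\subseteq\mathcal N(G')$. Comparing dimensions and using irreducibility gives $\mathcal A(G')=\mathcal A(G)$ and $\mathcal N(G')=\mathcal N(G)$.

Call $G$ *maximal* if every pair in $\mathcal A$ is joined by an edge.

**Lemma A.1.** *Edges can be added to make $G$ maximal without changing $\mathcal A$ or $\mathcal N(G)$.*

*Proof.* Let $K$ support a nonadjacent pair $\{t,n\}$. Up to naming, there are two cases.

If $H(K)=\{t\}$, then $n\in\mathrm{pa}(K)$ is an ancestor of $t$, and we add $n\to t$. A set supported in the new graph by some $I\ni t$ is supported in the old graph by $I\cup K$.

If $H(K)=\{t,n\}$, we add $n\leftrightarrow t$. The same statement then holds for $I\supseteq\{t,n\}$.

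Other supports are unaffected, so the principle applies. Repeat until the graph is maximal. ∎

**Lemma A.2 (Pairs suffice).** *Suppose that no sibling of $u$ is an ancestor of $u$, and that the following holds.*

> $(*)$ *Whenever $J$ is connected and $H(J)=\{u,t\}$ with $t\neq u$, every parent or sibling $n\notin\{u,t\}$ of a vertex of $J$ is adjacent to $t$.*

*If $I\ne\{u\}$ supports $A$ and $u\in H(I)$, then $A\setminus u\in\mathcal A$.*

*Proof.* Choose $J\subseteq I$ maximal among connected sets whose head is $\{u,t\}$ for some $t\neq u$ that is not an ancestor of $u$. Such sets exist: take $u$ and one of its siblings in $I$.

First, let $n\in\mathrm{pa}(J)$. It is an ancestor of $u$ or $t$, so $t\to n$ is impossible. By $(*)$, either $n\to t$ or $n\leftrightarrow t$.

Next, let $n\in I\setminus J$ have a sibling in $J$. If $n\in\mathrm{pa}(J)$, then $H(J\cup n)=\{u,t\}$, contradicting maximality. So $n\notin\mathrm{pa}(J)$. If $t\to n$, then $H(J\cup n)=\{u,n\}$ and $n$ is not an ancestor of $u$, again contradicting maximality. By $(*)$, therefore, $n\leftrightarrow t$.

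Together these observations show that every vertex of $(I\setminus J)\cap\mathrm{pa}(J)$ is a parent of $t$. Put
$$I'=(I\setminus J)\cup\{t\}\cup\{n\in A\cap\mathrm{pa}(J):n\leftrightarrow t\}.$$
This set omits $u$, and the second observation shows that it is connected.

A vertex of $I'\setminus A$ has a child in $I$. Either that child is in $I\setminus J$, or the vertex is a parent of $t$. Hence $H(I')\subseteq A\setminus u$.

Finally, $A\setminus u\subseteq(I\setminus J)\cup\mathrm{pa}(I\setminus J)\cup\{t\}\cup\mathrm{pa}(J)$. The first observation gives $A\setminus u\subseteq I'\cup\mathrm{pa}(I')$. So $I'$ supports $A\setminus u$. ∎

**Lemma A.3 (Removing the siblings of a vertex).** *Under the assumptions on $u$ in Lemma A.2, form $G'$ in three steps. Delete the bidirected edges at $u$. Join its former siblings pairwise by bidirected edges. Make every vertex of $\mathrm{pa}(u)\cup u$ a parent of each former sibling. Then $\mathcal A$ and $\mathcal N$ are unchanged.*

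*Proof.* Let $L$ collect the hidden parents of $u$ in the canonical network. Bayes' rule refactorizes $p(L)\,p(u\mid\mathrm{pa}(u),L)$ as $p(u\mid\mathrm{pa}(u))\,p(L\mid u,\mathrm{pa}(u))$. The resulting network is acyclic, because no sibling of $u$ is its ancestor. Its latent projection is $G'$.

It remains to show $\mathcal A(G')\subseteq\mathcal A(G)$. Let $I'$ support $A$ in $G'$. If $I'$ contains no former sibling of $u$, it supports $A$ in $G$.

Otherwise $u\notin I'$, and $I=I'\cup u$ supports $A\cup u$ in $G$. If $u\in\mathrm{pa}(I)$, then $I$ also supports $A\setminus u$. If not, Lemma A.2 gives $A\setminus u\in\mathcal A(G)$. In either case $A\in\mathcal A(G)$. ∎

### A.2 Proof of $1\Rightarrow2$

At least one end is active, say $Z$. Let $W$ be the set of exposed vertices. Put $U=\varnothing$ if $Y$ is active. Otherwise let $U$ consist of $Y$ and its ancestors. We keep $U$ and $W$ fixed as the graph changes. They satisfy:

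> $(\dagger)$ $U$ and $W$ are disjoint, $Y\in U\cup W$, $\mathrm{pa}(U)\subseteq U$, $\mathrm{pa}(W)\subseteq W\cup Y$, and no bidirected edge joins $U$ to $W$.

Only the first and last claims need proof, and only when $Y$ is inactive. Suppose that a directed path to $Z$ avoiding $Y$ meets $U$. Follow it from its last vertex in $U$, and join that vertex to $Y$ by a directed path. This gives a trek with an arrowhead at $Y$, a contradiction. A bidirected edge between the disjoint sets $U$ and $W$ would also give such a trek.

The additions in Lemma A.1 preserve $(\dagger)$. Indeed, a connected set whose head lies in $U\cup W$ is contained in $U$ or in $W$. These additions also give no sibling to a vertex that had none.

Make the graph maximal. If some vertex of $W$ has a sibling, let $u$ be the first such vertex in a topological order. Its proper ancestors lie in $U$ or have no siblings, so none is a sibling of $u$.

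In the situation of $(*)$, the triple $\{t,u,n\}$ is supported by $J$ or by $J\cup n$. Condition 1 gives $\{t,n\}\in\mathcal A$, so $(*)$ holds by maximality. Apply Lemma A.3. This preserves $(\dagger)$ and reduces the number of vertices that have siblings. Repeating, we reach a maximal graph with the same $\mathcal A$ and $\mathcal N$ in which no vertex of $W$ has a sibling.

All edges inside $W\cup Y$ are now directed. By condition 1, the ends are adjacent, and so are any two parents of a vertex of $W$. The graph induced on $W\cup Y$ therefore has no unshielded collider, and its skeleton is chordal.

Maximum cardinality search, started with $Y$ and then $Z$, gives another acyclic orientation without unshielded colliders. The two orientations define the same distributions on $W\cup Y$ [6]. If $Y\notin W$, then $Y$ is a source in both, so they also define the same conditional laws of $W$ given $Y$.

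By $(\dagger)$, substituting the new orientation keeps the whole graph acyclic and leaves the distributions of its canonical network unchanged. In the resulting graph $G^*$, the vertex $Z$ has no siblings and its only parent is $Y$. ∎

### A.3 Proof of $2\Rightarrow3\Rightarrow4$

Let $E=\{P\in\mathcal N(G):\mathcal F(P)\subseteq\mathcal N(G)\}$. Substitute $P(x\mid y,z)(P(y,z)+t(y,z))$, where $t$ has zero margins, into the equations of (F1). The coefficients of the resulting polynomials in $t$ are rational in $P$. Hence $E$ is cut out of $\mathcal N(G)$ by polynomial equations.

Suppose that $P$ comes from the canonical network of $G^*$, with $Y$ the only parent of $Z$. Moving along $\mathcal F(P)$ only replaces the mechanism $P(z\mid y)$, so $P\in E$. By (F3), $E=\mathcal N(G)$. This is condition 3. Condition 4 follows because $Q\in\mathcal F(P)$. ∎

## Appendix B. Erasing graphs have no obstructions

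Assume condition 4. Put $\mathcal A_0=\mathcal A\cup\{\varnothing\}$, and call $u$ *removable* if $A\setminus u\in\mathcal A_0$ for every $A\in\mathcal A$. We prove that $\{Y,Z\}\in\mathcal A$ and that every exposed vertex is removable. This implies condition 1.

Adding edges can only enlarge the exposed set. By Lemma A.1, we may therefore assume that $G$ is maximal.

### B.1 Reduction to binary variables

Partition the states of each variable into two nonempty classes. A binary distribution lifts to the full state space by splitting each class uniformly and independently. Lifting commutes with balancing, with marginalization and with division by conditionals. Thus a distribution is nested Markov exactly when its lift is, and condition 4 also holds for binary variables. From now on all variables take values $\pm1$.

Condition 3 holds in this setting. Otherwise the set $E$ of Appendix A.3 is a proper algebraic subset, and balancing is finite-to-one on $\mathcal N(G)\setminus E$. Its image then has dimension $\dim\mathcal N(G)$. But the image lies in $\mathcal N(G)\cap\{Y\perp Z\}$, which has smaller dimension because a trek exists.

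### B.2 A polynomial family and its tangent spaces

Write $x_A=\prod_{v\in A}x_v$, and let $F(S)$ be the space of real functions of the variables in $S$. We represent distributions by densities with respect to the uniform law.

Introduce a real parameter $\theta_{I,A}$ whenever $I$ supports $A$, and set
$$p_\theta=\sum_{\mathcal J}\ \prod_{(I,A)\in\mathcal J}\theta_{I,A}\,x_A .$$
The sum runs over all families $\mathcal J$, including the empty one, whose supports $I$ are pairwise disjoint.

**Lemma B.1.** *For $\theta$ near zero, $p_\theta\in\mathcal N(G)$.*

*Proof.* For each pair $g=(I,A)$, choose a bidirected spanning tree of $I$. For each edge $\epsilon$ of that tree, let the hidden variable of $\epsilon$ carry an independent uniform sign $\eta_{g,\epsilon}$.

Since $A\triangle I\subseteq\mathrm{pa}(I)$, we can write $\theta_gx_A=\prod_{v\in I}x_v\varphi_{g,v}$, with $\varphi_{g,v}\in F(\mathrm{pa}(v))$ and $|\varphi_{g,v}|=|\theta_g|^{1/|I|}$. Give $v$ the conditional density
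$$1+x_v\sum_{g=(I,A):\,v\in I}\varphi_{g,v}\prod_{\epsilon\ni v}\eta_{g,\epsilon},$$
where $\epsilon$ ranges over the tree of $g$. This is positive for small $\theta$.

Expand the product over $v$ and average over the signs. A term survives exactly when each $g=(I,A)$ is chosen by all vertices of $I$ or by none. The result is $p_\theta$. ∎

Let $S_\theta$ be the span of $p_\theta$ and its first partial derivatives. By (F2), $\dim S_\theta\le|\mathcal A|+1$ near zero. This bound is the vanishing of polynomial minors, so it holds for every $\theta$. Call $\theta$ *regular* if equality holds. Regularity is an open condition.

Call $\theta$ *plain* if its nonzero coordinates all have singleton supports and, in the resulting factorization
$$p_\theta=\prod_vk_v,\qquad k_v=1+x_v\mu_v,\qquad\mu_v\in F(\mathrm{pa}(v)),$$
no $\mu_v$ takes the value $\pm1$. We allow $k_v$ to take negative values, since only algebraic identities will be used at these points.

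At a plain point, put $r_v=x_v-\mu_v$. Write $k_I$ and $r_I$ for products over $I$. We have
$$\frac{x_v}{k_v}=\frac{r_v}{1-\mu_v^2},\qquad r_v^2=1-\mu_v^2-2\mu_vr_v.\tag{1}$$
The derivative of $p_\theta$ in $\theta_{I,A}$ is $p_\theta x_A/k_I$. Hence $S_\theta=p_\theta T$, where
$$T=\mathbb R+\sum_IT_I,\qquad T_I=\mathrm{span}\{x_A/k_I: I\text{ supports }A\}=r_{H(I)}\,F(\mathrm{pa}(I)).$$
The last equality uses (1) and the fact that, for $v\in I\setminus H(I)$, the function $r_v$ is a nowhere vanishing element of $F(\mathrm{pa}(I))$. We identify $T_I$ with the space of directions in the coordinates $\theta_{I,\cdot}$.

Fix a topological order. Say that $A\succ B$ if the last vertex of $A\triangle B$ lies in $A$. The *leading set* of a nonzero function is the largest $A$ for which $x_A$ occurs in its expansion.

**Lemma B.2.** *Plain points are regular. At such a point, every nonzero element of $T$ has its leading set in $\mathcal A_0$.*

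*Proof.* If $I$ supports $A$, then $r_{H(I)}x_{A\setminus H(I)}\in T_I$ has leading set $A$. Choose one such function for each $A\in\mathcal A$, and add the constant function. These $|\mathcal A|+1$ functions have distinct leading sets. By the dimension bound, they form a basis of $T$. ∎

Let $\Pi_\theta$ be the orthogonal projection with kernel $S_\theta$. It is smooth near a regular point. For a fixed function $h$, put $\nu_h(\theta)=\Pi_\theta(hp_\theta)$.

**Lemma B.3.** *At a plain point $\theta^*$, suppose that $h=c+\sum_K\sigma_K$, with $c\in\mathbb R$ and $\sigma_K\in T_K$. The derivative of $\nu_h$ in the direction $\tau\in T_I$ vanishes if and only if*
$$\tau\sum_{K:\,K\cap I\ne\varnothing}\sigma_K\in T.$$

*Proof.* Write $p=p_{\theta^*}$, and let $\theta$ be $\theta^*$ moved by $\alpha$ in the direction $\tau$. Then $p_\theta=p(1+\alpha\tau)$. At $\theta$, the derivative in the parameter direction $\sigma_K$ is $p\sigma_K(1+\alpha\tau)$ if $K\cap I=\varnothing$, and $p\sigma_K$ otherwise.

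These derivatives and $cp_\theta$ lie in $S_\theta$. Subtracting them from $hp_\theta$ leaves $\alpha p\tau\sum_{K\cap I\ne\varnothing}\sigma_K$. Apply $\Pi_\theta$, divide by $\alpha$, and let $\alpha\to0$. ∎

### B.3 Consequences of condition 3

For a cell $c$ of the $2\times2$ table of the ends, let $1_c$ be its indicator and $m_c(\theta)$ its mass under $p_\theta$. The direction of the fibre is $x_Yx_Z\,p_\theta\sum_c1_c/m_c$. By condition 3, it is tangent to $\mathcal N(G)$ for small $\theta$. Clearing denominators gives
$$x_Yx_Z\sum_c\Big(\prod_{c'\ne c}m_{c'}(\theta)\Big)1_c\,p_\theta\ \in\ S_\theta.\tag{2}$$

Append this vector to the matrix formed by $p_\theta$ and its derivatives. The minors of size $|\mathcal A|+2$ vanish near zero, and hence identically. So (2) holds at every regular point.

At $\theta=0$, (2) gives $x_Yx_Z\in T$. Thus $\{Y,Z\}\in\mathcal A$, and by maximality the ends are adjacent.

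The next lemma lets us reweight a single cell, although fibres preserve both margins.

**Lemma B.4 (Cells of zero mass).** *Let $e$ be an active end, let $\beta=\theta_{\{e\},\{e\}}$, and let $c$ be a cell with $x_e=1$. Then $1_cp_\theta\in S_\theta$ at every regular point of*
$$\Gamma=\{\theta:\ m_c=0,\ \partial_\beta m_c\ne0\}.$$

*Proof.* The polynomial $m_c$ is affine in $\beta$, so $\Gamma$ is the graph of a rational function of the other coordinates. On $\Gamma$, the vector in (2) equals $\pm(\prod_{c'\ne c}m_{c'})1_cp_\theta$. If the product is nonzero at one point of $\Gamma$, it is a nonzero rational function and can be cancelled from all the minors. It suffices to find such a point.

Let $o$ be the other end, with $x_o=s$ on $c$. Take a trek with an arrowhead at $e$. To each of its edges $v\to w$ associate $\theta_{\{w\},\{v,w\}}$, and to each edge $v\leftrightarrow w$ associate $\theta_{\{v,w\},\{v,w\}}$. These supports are disjoint, because a trek has no collider.

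Give the edge at $e$ the value $s$ and the other edges the value $1$. Set all remaining parameters except $\beta$ to zero. The table of the ends is then $\frac14(1+\beta x_e+sx_ex_o)$. At $\beta=-2$, it vanishes on $c$ and on no other cell. ∎

**Lemma B.5.** *Let $w_0\to\dots\to w_\ell=Z$, with $\ell\ge0$, avoid $Y$, and suppose that $Y\to w_i$ for all $i\ge1$. Let $K$ be $\{w_0\}$ or $\{Y,w_0\}$, and suppose that it supports $\{Y,w_0\}$. If $I$ supports $A$, meets $K$ and avoids $w_1,\dots,w_\ell$, then*
$$A\triangle\{Y,w_0\}\in\mathcal A_0.$$
*The same holds with the ends exchanged.*

*Proof.* Take the plain point $\theta^*$ with $\mu_{w_i}=x_{w_{i-1}}/2$ for $i\ge1$ and all other $\mu_v=0$. Its table is uniform, and
$$x_Y=r_Y,\qquad x_Z=\sum_i2^{i-\ell}r_{w_i},\qquad x_Yx_Z=\sum_i2^{i-\ell}x_Yr_{w_i}.$$
In the last sum, the term $i=0$ lies in $T_K$, and each other term lies in $T_{\{w_i\}}$. In particular, $F(\{Y,Z\})\subseteq T$.

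Put $h_\theta=x_Yx_Z\sum_c1_c/(4m_c(\theta))$, so that $h_{\theta^*}=x_Yx_Z$. By (2), $\Pi_\theta(h_\theta p_\theta)=0$ near $\theta^*$. Differentiate this identity. Derivatives of $h_\theta$ lie in $F(\{Y,Z\})\subseteq T$ and contribute nothing. So $\nu_{x_Yx_Z}$ has zero derivative at $\theta^*$.

Since $k_I=1$, we may take $\tau=x_A$ in Lemma B.3. This gives $x_Ax_Yx_{w_0}\in T$, and Lemma B.2 finishes the proof. ∎

### B.4 Every exposed vertex is removable

Let $u$ be exposed, and let $I$ support a set $A\ni u$. If $u\in\mathrm{pa}(I)$, then $I$ supports $A\setminus u$. So assume that $u\in H:=H(I)$.

**Case 1: $u$ is not an end, or is an end with a parent that is not an end.** There is a directed path $u_0\to\dots\to u_\ell=e$, with $\ell\ge1$, that leads to an active end $e$ and avoids the other end $o$. We choose it so that either $u=u_0$, or $\ell=1$ and $u=e$.

Take the plain point $\theta^*$ with
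$$\mu_{u_i}=\tfrac12x_{u_{i-1}}\quad(0<i<\ell),\qquad\mu_e=-1+\tfrac12x_{u_{\ell-1}},$$
and all other $\mu_v=0$. Then $1+x_e=\sum_i2^{i-\ell}r_{u_i}$.

Let $m_+$ and $m_-$ be the masses of the cells with $x_e=1$ and $x_o=\pm1$. Both vanish at $\theta^*$, and both have derivative $\frac14$ in $\beta$. We now choose a function $h$ for which $\nu_h$ has zero derivative at $\theta^*$.

*Suppose that $e\to o$.* Extend the path by $o$, and take
$$h=(1+x_e)(1+x_o)=\sum_i2^{i-\ell}r_{u_i}+(1+x_e)r_o.$$
By Lemma B.4, $\nu_h$ vanishes near $\theta^*$ on the smooth hypersurface $m_+=0$. The direction $\beta$ is transverse to it and corresponds to $\tau=x_e/k_e$. By (1),
$$\frac{x_e}{k_e}\,r_e=1-2\mu_e\frac{x_e}{k_e}\in T.\tag{3}$$
Lemma B.3 shows that the derivative vanishes in this direction too.

*Otherwise $o\to e$ or $o\leftrightarrow e$.* Take $h=1+x_e$. By Lemma B.4, $\nu_h$ vanishes near $\theta^*$ on $\{m_+=m_-=0\}$.

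Let $K=\{e\}$ or $K=\{e,o\}$ support $\{e,o\}$. The derivatives of $(m_+,m_-)$ in $\beta$ and in $\theta_{K,\{e,o\}}$ are $(\frac14,\frac14)$ and $(\frac14,-\frac14)$. So this zero set is smooth of codimension two, and these two directions complement its tangent space. The derivative of $\nu_h$ vanishes in the first direction by (3). It vanishes in the second because $x_o$ times (3) lies in $T_{\{o\}}+T_K$.

In both subcases, $h=\sum_{v\in R}a_vr_v$. Here $R$ is the vertex set of the path, $a_v\in F(\mathrm{pa}(v))$, and $a_u$ is a nonzero constant. By Lemma B.3, for every $f\in F(\mathrm{pa}(I))$,
$$f\,r_H\sum_{v\in R\cap I}a_vr_v\in T.$$
The terms with $v\notin H$ lie in $T_I$. Apply (1) to the others, and again discard elements of $T_I$. This leaves
$$f\sum_{v\in R\cap H}a_v(1-\mu_v^2)\,r_{H\setminus v}\in T.\tag{4}$$

The first vertex of $R\cap H$ is $u$. This is clear if $u=u_0$, and if $u=e$ it holds because $u_0\in\mathrm{pa}(I)$. Choose $f=x_{A\setminus H}/(a_u(1-\mu_u^2))$. The term $v=u$ in (4) is then $r_{H\setminus u}x_{A\setminus H}$, whose leading set is $A\setminus u$.

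A term with $v$ later than $u$ equals $r_{H\setminus v}x_{A\setminus H}$ times a function of variables earlier than $v$. For each of its monomials $x_B$, the last vertex of $A\triangle B$ lies in $A$ and is $v$ or later. Hence $B\prec A\setminus u$.

So the function in (4) has leading set $A\setminus u$. By Lemma B.2, $A\setminus u\in\mathcal A_0$.

**Case 2: $u$ is an end and a child of the other end.** Say $u=Z$. Since $Y\in\mathrm{pa}(I)$, the set $I$ supports $A\triangle\{Y\}$. Apply Lemma B.5 to that set, with $\ell=0$ and $K=\{Z\}$. It gives $A\setminus Z\in\mathcal A_0$.

**Case 3: $u$ is an end without parents.** Say $u=Y$. By Cases 1 and 2, every exposed vertex other than a parentless end is removable.

Since $Y$ is active, there is a trek that starts with a bidirected edge at $Y$ and continues by a directed path, possibly of length zero, to $Z$. So $Z$ is active too, and all its ancestors are exposed. Let $w$ be the last sibling of $Y$ on this trek, and write the remaining part as $w=w_0\to\dots\to w_\ell=Z$.

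We claim that $Y\to w_i$ for all $i\ge1$. The vertex $w_\ell$ is adjacent to $Y$. If $i\ge1$ and $w_i$ is adjacent to $Y$, the edge must be $Y\to w_i$. Then $\{Y,w_i,w_{i-1}\}\in\mathcal A$ and $w_i$ is removable, so $w_{i-1}$ is adjacent to $Y$. Backward induction proves the claim.

A set with $Y$ in its head contains no child of $Y$. Lemma B.5 with $K=\{Y,w\}$ therefore gives the following rule:
$$\text{if }I'\text{ supports }B\text{ and }Y\in H(I'),\text{ then }B\triangle\{Y,w\}\in\mathcal A_0.\tag{5}$$

If $I=\{Y\}$, then $A=\{Y\}$ and there is nothing to prove. By Lemma A.2 and maximality, it remains to show that $\{t,n\}\in\mathcal A$ for all $J,t,n$ as in $(*)$.

Put $J'=J$ if $n\in\mathrm{pa}(J)$, and $J'=J\cup n$ otherwise. Then $J'$ supports $\{Y,t,n\}$. We may assume that $Y\in H(J')$, since otherwise $J'$ supports $\{t,n\}$. There are three possibilities.

- **$w\notin\{t,n\}$.** Rule (5) gives $\{t,n,w\}\in\mathcal A$, which suffices if $w$ is removable. If it is not, then $w=Z$ has no parents. In that case $J'\cup w$ supports $\{Y,t,n,w\}$ and has $Y$ in its head, so (5) gives $\{t,n\}\in\mathcal A$.

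- **$w=n$.** Apply (5) to $J$ and $\{Y,t\}$.

- **$w=t$.** Start at $n$ if $n\in J'$, and at a child of $n$ in $J$ otherwise. Follow a bidirected path inside $J'$ until it first meets $\{Y,w\}$. Its vertex set $I'$ supports $B=I'\cup n$, which contains exactly one of $Y$ and $w$. If it contains $Y$, use (5) to replace $Y$ by $w$. We obtain a member of $\mathcal A$ that consists of $w$, $n$ and vertices of $J\setminus\{Y,w\}$. Since $Y$ has no parents, those vertices are proper ancestors of $w$. They are exposed and are not ends, so they are removable. Removing all of them except $n$ leaves $\{w,n\}\in\mathcal A$.

This proves $4\Rightarrow1$. ∎

## Appendix C. Remaining proofs

**Polynomial time in Theorem 4.2.** The exposed vertices are found by reachability, so it suffices to test whether a given pair or triple $A$ lies in $\mathcal A$.

Let $s$ be the last vertex of $A$ in a topological order. Every support of $A$ contains $s$. The connected sets that contain $s$ and have their head in $A$ are closed under union, so there is a largest one, $I$. To find it, start from $V$. Repeatedly delete childless vertices outside $A$ and vertices outside the bidirected component of $s$. Then $A\in\mathcal A$ exactly when $A\subseteq I\cup\mathrm{pa}(I)$. ∎

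**Proof of Corollary 4.3.** Suppose that $G$ is erasing. Then $\mathcal F(P)\subseteq\mathcal N(G)$, and almost every $P\in\mathcal M$ is interior to $\mathcal M$ in $\mathcal N(G)$. Without hidden variables, $\mathcal M=\mathcal N(G)$.

Otherwise the set $E$ of Appendix A.3 is null. For $P\notin E$, some defining equation of $\mathcal N(G)$ restricts to a nonzero polynomial on $\mathcal F(P)$. For binary ends, this is a polynomial in one variable. Without hidden variables, the defining equations are conditional independences and have degree two. ∎

**Proof of Corollary 5.1.** Suppose that $G$ is erasing, with $Y$ the only parent of $Z$ in $G^*$. For distributions from the canonical network of $G^*$, balancing replaces the mechanism $P(z\mid y)$ by $P(z)$. The claim holds for these distributions, and it extends to $\mathcal N(G)$ by (F1) and (F3).

Otherwise condition 4 fails. Some defining equation of $\mathcal N(G)$, evaluated at $Q$, is then a nonzero rational function of $P$. Hence $Q\notin\mathcal N(G)$ for almost every $P$. Every positive distribution generated by a network with fewer edges lies in $\mathcal N(G)$. ∎

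**Proof of Corollary 5.2.** With ends coded by $\pm1$, the sample log odds ratio has influence function $\psi=yz/P(y,z)$. It is efficient exactly when $P\psi$ is tangent to the model [19, Chapter 25]. The integral curves of the vector field $P\mapsto P\psi$ are the fibres. So condition 3 gives efficiency everywhere.

Conversely, tangency is a rational condition in the chart of (F2). If it holds on a set of positive measure, it holds everywhere. The integral curves then stay in $\mathcal N(G)$, which is a closed submanifold of the open simplex. This is condition 3. ∎

**Proof of Proposition 6.1.** Here $\mathcal M$ consists of all positive distributions with $X\perp Z$, as one sees by letting the hidden variable equal $Z$. A table $P(y,z)+t(y,z)$, where $t$ has zero margins, gives a candidate exactly when it is positive and
$$\sum_yt(y,z)\,P(x\mid y,z)/P(z)$$
does not depend on $z$. This linear system has $(n_Y-1)(n_Z-1)$ unknowns and rank at most $(n_X-1)(n_Z-1)$. Its solution space therefore has at least the stated dimension.

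Now take $Z$ independent of $(X,Y)$, with the matrix $P(x\mid y)$ of full rank. Averaging over $z$ shows that the displayed quantity must be zero. The solutions are then the tables whose columns $t(\cdot,z)$ lie in the kernel of that matrix and add up to zero. They form a space of exactly the stated dimension. The largest possible rank is attained at this point, and hence almost everywhere.

For binary ends, let $\delta$ be the gap in base rates. Then $P(Y=1\mid Z=1)=Q(Y=1)+(1-\rho)\delta$ and $P(Y=1\mid Z=0)=Q(Y=1)-\rho\delta$. Since $X\perp Z$ under $P$,
$$\mathbb E_Q[g\mid Z=1]+(1-\rho)\delta\Delta_1=\mathbb E_Q[g\mid Z=0]-\rho\delta\Delta_0.$$
Solving for $\delta$ gives the formula. ∎
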